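# PAIRS: Minimax Prediction of Multiple Time Series without Knowing the Correlation Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies online regression of $M$ time series under the inverse correlation weighted error (ICWE) of Jin and Spanos. Their $O(\log n)$ regret bound is proved for a logarithmic loss, and we show that it fails for the ICWE itself. We then find the exact leading constant of the minimax ICWE regret whenever the inverse correlation matrix is diagonally dominant. For series with equally many inputs, the constant is at most $4/M$ times that of the best earlier bound known to us. One polynomial-time forecaster, PAIRS, attains it for all such matrices simultaneously, without being given the matrix. With a larger dictionary, PAIRS handles every correlation matrix. On every bounded input sequence it comes within $O(\log\log n)$ of the minimax regret of a forecaster that knows both the matrix and the inputs in advance.**

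## I. Introduction

Consider $M$ time series, each with its own inputs. In round $t$ the forecaster sees $x_{j,t}\in\mathbb R^{d_j}$ for $j=1,\dots,M$, predicts $\hat y_t\in\mathbb R^M$, and then sees $y_t$. An expert $\theta=(\theta_1,\dots,\theta_M)\in\mathbb R^d$, where $d=\sum_jd_j$, predicts $X_t^\top\theta=(x_{j,t}^\top\theta_j)_{j\le M}$, with $X_t$ block diagonal. These are the seemingly unrelated regressions of Zellner [2], with no stochastic assumption on the data.

For a correlation matrix $\Gamma$, put $Q=\Gamma^{-1}$ and $\|v\|_Q^2=v^\top Qv$. The ICWE losses of Jin and Spanos [1] are

$$L_n(\theta)=\tfrac12\sum_{t=1}^n\|y_t-X_t^\top\theta\|_Q^2,\qquad \hat L_n=\tfrac12\sum_{t=1}^n\|y_t-\hat y_t\|_Q^2. \tag{1}$$

The **regret** is $\hat L_n-L_n(\theta)$. We allow any positive definite weight matrix $Q$.

The main theorem of [1], their Theorem 4, bounds the regret of the Bayesian forecaster BRIEF by $\frac d2\ln n+O(1)$ when $\Gamma$ is known. Its proof follows Kakade and Ng [3] and identifies $\hat L_n$ with the logarithmic loss of the mixture. It therefore does not control (1), and Proposition 1 below shows that the regret in (1) can be linear.

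For one series, the forward forecaster of Vovk [4] and Azoury and Warmuth [5] has the optimal leading constant [6], [7]. Vector versions appear in [8], [9]. Applying [9, Thm. 1] with zero hints to the outputs $Q^{1/2}y_t$, with all inputs stacked into one vector, gives the best earlier bound we know for general $Q$. For bounded inputs and outputs in $[-1,1]^M$, it is

$$\tfrac12\,\omega\, d\ln n+O(1),\qquad \omega=\max_{\|y\|_\infty\le1}\|y\|_Q^2\ \ge\ \operatorname{tr}Q. \tag{2}$$

This stacked forecaster does not use $Q$. Forecasting for many losses at once was studied by Chernov and Vovk [10] for finitely many experts, and recently in [11] for prediction without inputs.

Our bounds replace $\omega$ by a separate weight for each series:

$$r_j=\sum_{i\ne j}|Q_{ij}|,\qquad w_j=\frac{(Q_{jj}+r_j)^2}{Q_{jj}}. \tag{3}$$

Call $Q$ *diagonally dominant* if $r_j\le Q_{jj}$ for all $j$. For such $Q$, with $\|x_{j,t}\|$, $|y_{j,t}|$ and $\|\theta\|$ at most one, we prove that the minimax regret equals

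$$\tfrac12\sum_{j=1}^M d_jw_j\,\ln n+O(\ln\ln n). \tag{4}$$

Since $w_j\le4Q_{jj}$, the constant in (4) is at most $4/M$ times that in (2) when the $d_j$ are equal. Pairwise Aggregation of Inverse-correlation Regressions for Series (PAIRS) attains (4) without knowing $Q$. For arbitrary $Q$ we determine the minimax regret on each input sequence to within $O(\ln\ln n)$, and attain it, again without knowing $Q$.

Sections II-A and II-B construct the forecasters for known and unknown $Q$. Sections II-C and II-D prove the upper and lower bounds. Section III evaluates the constants for two correlation structures, and Section IV lists what remains open.

## II. PAIRS Methodology

PAIRS keeps one regression for each weight matrix in a dictionary, and issues a single forecast that is good under all of these weights. Regret is linear in the weight matrix, so the guarantees extend to nonnegative combinations of dictionary elements.

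We write $\|P\|_1=\sum_{i,j}|P_{ij}|$, $Y=\max_{t\le n}\|y_t\|_\infty$, and

$$\ell_j=\ln\det\Big(I+\sum_{t=1}^nx_{j,t}x_{j,t}^\top\Big),\qquad \ell=\sum_j\ell_j,\qquad c_1=\tfrac12\sum_jQ_{jj}\|\theta_j\|^2.$$

By the AM–GM inequality, $\ell_j\le d_j\ln(1+n\max_t\|x_{j,t}\|^2/d_j)$.

### A. Forecasting with a Known Weight Matrix

The predictive mean of BRIEF is the ridge regression forecast based on rounds $1,\dots,t-1$. Vovk [4] showed that ridge regression can fail on rapidly growing inputs. It can also fail on bounded data.

**Proposition 1:** Let $M=d=1$, take the prior $\mathcal N(0,1)$, and let $n=2k\ge14$. There are inputs and outputs in $[0,1]$ on which BRIEF has $\hat L_n-L_n(0)\ge n/200$.

*Proof:* Use $(x_t,y_t)=(k^{-1/2},1)$ for $k$ rounds and then $(1,0)$ for $k$ rounds. In the first phase the squared errors sum to $\sum_{i=0}^{k-1}(1+i/k)^{-2}\ge k/2$. In the second they sum to $k\sum_{i=2}^{k+1}i^{-2}\ge0.52k$. The squared errors of $\theta=0$ sum to $k$. ∎

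We therefore start from the forward forecaster. For a nonzero matrix $P\succeq0$, define

$$A_t^P=\operatorname{diag}(P_{11}I_{d_1},\dots,P_{MM}I_{d_M})+\sum_{s\le t}X_sPX_s^\top,\qquad b_t^P=\sum_{s\le t}X_sPy_s,$$

$$f_t^P=X_t^\top(A_t^P)^{-1}b_{t-1}^P,\qquad H_t^P=X_t^\top(A_t^P)^{-1}X_t. \tag{5}$$

If $P_{jj}=0$, then row $j$ of $P$ vanishes. Inverses and determinants are then taken on the remaining blocks, and the forecast of series $j$ is zero. We omit the superscript $P$ when it is clear. Put

$$\psi_t(P,y)=y^\top PH_t^PPy,\qquad V_n(P)=\sum_{t=1}^n\psi_t(P,y_t),\qquad C_n(P)=\sum_{t=1}^n\max_{\|y\|_\infty\le1}\psi_t(P,y).$$

Then $V_n(P)\le Y^2C_n(P)$, and $C_n(P)$ does not depend on the outputs. The next lemma is the argument of [4], [5] with matrix weights.

**Lemma 1 (Forward forecaster):** For every $\theta$,

$$\sum_{t=1}^n\|y_t-f_t^P\|_P^2\le\sum_{t=1}^n\|y_t-X_t^\top\theta\|_P^2+\sum_jP_{jj}\|\theta_j\|^2+V_n(P).$$

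*Proof:* The minimum over $\theta$ of $\theta^\top A_0\theta+\sum_{s\le t}\|y_s-X_s^\top\theta\|_P^2$ is

$$m_t=\sum_{s\le t}\|y_s\|_P^2-b_t^\top A_t^{-1}b_t. \tag{6}$$

With $v=A_t^{-1}b_{t-1}$,

$$b_{t-1}^\top A_{t-1}^{-1}b_{t-1}\ge2b_{t-1}^\top v-v^\top A_{t-1}v=b_{t-1}^\top v+\|f_t\|_P^2,$$

$$b_t^\top A_t^{-1}b_t=b_{t-1}^\top v+2y_t^\top Pf_t+\psi_t(P,y_t).$$

Hence $m_t-m_{t-1}\ge\|y_t-f_t\|_P^2-\psi_t(P,y_t)$. Sum over $t$. ∎

### B. Forecasting with an Unknown Weight Matrix

A *dictionary* is a countable set $\mathcal D$ of nonzero positive semidefinite matrices, with priors $\pi_P>0$ whose sum is at most one. Put $\bar P=P/\|P\|_1$, so that $\|v\|_{\bar P}\le\|v\|_\infty$. Let $Y_t=\max_{s\le t}\|y_s\|_\infty$ and $Y_0=0$.

**Algorithm 1: PAIRS with dictionary $\mathcal D$**

Initialize $S_0^P=0$ for all $P\in\mathcal D$. In round $t$:

1. Observe $X_t$. Set $K_t=[-Y_{t-1},Y_{t-1}]^M$ and $\eta_t=1/(16Y_{t-1}^2)$.
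2. For each $P$, choose $g_t^P\in\arg\min_{v\in K_t}\|v-f_t^P\|_{\bar P}$ and set $\alpha_t^P=\pi_P\exp(\eta_tS_{t-1}^P)$.
3. Predict $\hat y_t\in\arg\min_{v\in K_t}\sum_P\alpha_t^P\|v-g_t^P\|_{\bar P}^2$.
4. Observe $y_t$ and clip it coordinatewise to $\bar y_t\in K_t$.
5. Set $S_t^P=S_{t-1}^P+\|\bar y_t-\hat y_t\|_{\bar P}^2-\|\bar y_t-g_t^P\|_{\bar P}^2$.

While $Y_{t-1}=0$, take $\hat y_t=g_t^P=\bar y_t=0$ and $S_t^P=0$.

**Lemma 2 (Simultaneous aggregation):** For every $P\in\mathcal D$,

$$\sum_{t=1}^n\|y_t-\hat y_t\|_P^2\le\sum_{t=1}^n\|y_t-f_t^P\|_P^2+Y^2\|P\|_1\big(4+16\ln(1/\pi_P)\big).$$

*Proof:* Fix a round with $Y_{t-1}>0$, and let $z_P=2\eta_t(\bar y_t-\hat y_t)^\top\bar P(g_t^P-\hat y_t)$. Both differences have $\bar P$-seminorm at most $2Y_{t-1}$. Therefore $|z_P|\le\frac12$ and $z_P^2\le\eta_t\|g_t^P-\hat y_t\|_{\bar P}^2$. It follows that

$$\eta_t(S_t^P-S_{t-1}^P)=z_P-\eta_t\|g_t^P-\hat y_t\|_{\bar P}^2\le z_P-z_P^2\le\ln(1+z_P).$$

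First-order optimality in line 3 gives $\sum_P\alpha_t^Pz_P\le0$, so

$$\sum_P\pi_Pe^{\eta_tS_t^P}\le\sum_P\pi_Pe^{\eta_tS_{t-1}^P}.$$

By Jensen's inequality, a sum of this form that is at most one remains so when $\eta$ is decreased. Induction gives $\sum_P\pi_Pe^{\eta_tS_t^P}\le1$, and hence $S_n^P\le16Y^2\ln(1/\pi_P)$.

To remove the clipping, let $\Delta_t=Y_t-Y_{t-1}$, so that $\|y_t-\bar y_t\|_{\bar P}\le\Delta_t$. Projection onto $K_t$ gives $\|\bar y_t-g_t^P\|_{\bar P}\le\|\bar y_t-f_t^P\|_{\bar P}$. By the triangle inequality,

$$\|y_t-f_t^P\|_{\bar P}^2\ge\|\bar y_t-g_t^P\|_{\bar P}^2-4Y_{t-1}\Delta_t,$$

$$\|y_t-\hat y_t\|_{\bar P}^2\le\|\bar y_t-\hat y_t\|_{\bar P}^2+4Y_{t-1}\Delta_t+\Delta_t^2.$$

The two corrections total at most $4(Y_t^2-Y_{t-1}^2)$. Sum over $t$ and multiply by $\|P\|_1$. ∎

*Remarks:* Judging each expert by its own loss is the idea of Chernov and Vovk [10]. Lemma 2 is a quadratic version of their guarantee, combined with the clipping device of Cutkosky [12].

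Fix $\theta$ and the data, and define

$$\mathcal R(P)=\sum_t\|y_t-\hat y_t\|_P^2-\sum_t\|y_t-X_t^\top\theta\|_P^2-\sum_jP_{jj}\|\theta_j\|^2.$$

This function is *linear* in $P$, and $\hat L_n-L_n(\theta)=c_1+\frac12\mathcal R(Q)$. Lemmas 1 and 2 give

$$\mathcal R(P)\le V_n(P)+Y^2\|P\|_1\big(4+16\ln(1/\pi_P)\big)\qquad(P\in\mathcal D). \tag{7}$$

### C. Performance Bounds on Regret

**Proposition 2 (Block matrices [13]):** A positive definite matrix $A$ with diagonal blocks $A_{jj}$ satisfies Fischer's inequality $\det A\le\prod_j\det A_{jj}$. By the Schur complement formula it also satisfies $A^{-1}\succeq\operatorname{diag}(A_{11}^{-1},0)$, and likewise for the other blocks.

**Lemma 3 (Subadditivity):** The functions $V_n$ and $C_n$ are positively homogeneous and subadditive on the positive semidefinite cone. Moreover,

$$\psi_t(P,y)\le\|y\|_P^2\operatorname{tr}(PH_t),\qquad \sum_t\operatorname{tr}(PH_t)\le\ln\frac{\det A_n}{\det A_0}\le\sum_{j:P_{jj}>0}\ell_j. \tag{8}$$

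*Proof:* We have $\psi_t(P,y)=\max_v\{2y^\top PX_t^\top v-v^\top A_t^Pv\}$. This is a maximum of linear functions of $P$, which proves the first claim.

The bound on $\psi_t$ follows from $Pyy^\top P\preceq\|y\|_P^2P$. Concavity of $\ln\det$ gives

$$\operatorname{tr}(PH_t)=\operatorname{tr}\big(A_t^{-1}(A_t-A_{t-1})\big)\le\ln\det A_t-\ln\det A_{t-1}.$$

Sum over $t$ and apply Fischer's inequality. ∎

Inequality (8) alone recovers only (2). The improvement comes from a sharp bound for two series. With $e_j$ the unit vectors of $\mathbb R^M$, write

$$P_{ij}^\pm(a,b)=a\,e_ie_i^\top+b\,e_je_j^\top\pm(e_ie_j^\top+e_je_i^\top).$$

**Lemma 4 (Two series):** If $i\ne j$, $a,b>0$ and $ab\ge1$, then for all inputs

$$C_n\big(P_{ij}^\pm(a,b)\big)\le\frac{(a+1)^2}{a}\,\ell_i+\frac{(b+1)^2}{b}\,\ell_j.$$

*Proof:* Take $(i,j)=(1,2)$ and discard the other series. After changing the sign of the second series if necessary, $P=\begin{pmatrix}a&1\\1&b\end{pmatrix}$. Define the nonnegative numbers

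$$\gamma=(a+1)(b+1),\qquad p=(a+1)(ab-1),\qquad q=(b+1)(ab-1).$$

*Step 1: A $2\times2$ inequality.* Suppose that $H\succeq\operatorname{diag}(h_1,0)$ and $H\succeq\operatorname{diag}(0,h_2)$, where $h_1,h_2\ge0$. We claim that

$$y^\top PHPy\le\gamma\operatorname{tr}(PH)-ph_1-qh_2\qquad\text{for all }y\in[-1,1]^2. \tag{9}$$

The left side is even and convex in $y$, so two vertices suffice.

For $y=(1,1)$ we have $\gamma P-Pyy^\top P=\operatorname{diag}(p,q)$. Then (9) follows from $H_{11}\ge h_1$ and $H_{22}\ge h_2$.

For $y=(1,-1)$ we have

$$\gamma P-Pyy^\top P=\begin{pmatrix}p+4a&2(ab+1)\\2(ab+1)&q+4b\end{pmatrix}.$$

Let $\tau=|H_{12}|/\sqrt{H_{11}H_{22}}\le1$, with $\tau=0$ if the denominator vanishes. The hypotheses imply $h_1\le(1-\tau^2)H_{11}$ and $h_2\le(1-\tau^2)H_{22}$. So the right side of (9) minus the left side is at least

$$(p\tau^2+4a)H_{11}+(q\tau^2+4b)H_{22}-4(ab+1)\tau\sqrt{H_{11}H_{22}}. \tag{10}$$

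Since $pb+qa=(ab-1)(2ab+a+b)\ge(ab-1)^2$,

$$(p\tau^2+4a)(q\tau^2+4b)\ge4\tau^2(ab-1)^2+16ab\,\tau^2=4(ab+1)^2\tau^2.$$

By AM–GM, (10) is nonnegative. This proves (9).

*Step 2: A potential with three determinants.* Define

$$\Phi(A)=\gamma\ln\det A-\frac pa\ln\det A_{11}-\frac qb\ln\det A_{22}.$$

For $s\in[0,1]$ put

$$A(s)=A_{t-1}+sX_tPX_t^\top,\qquad H(s)=X_t^\top A(s)^{-1}X_t,\qquad h_k(s)=x_{k,t}^\top\big(A(s)_{kk}\big)^{-1}x_{k,t}.$$

By Proposition 2, these satisfy the hypotheses of Step 1. Also $H(s)\succeq H_t$. Thus for every $y\in[-1,1]^2$,

$$\frac{d}{ds}\Phi(A(s))=\gamma\operatorname{tr}(PH(s))-ph_1(s)-qh_2(s)\ge\psi_t(P,y).$$

Integrating over $s$ and summing over $t$ gives $C_n(P)\le\Phi(A_n)-\Phi(A_0)$.

*Step 3: Separating the series.* We have $\gamma-p/a=(a+1)^2/a$ and $\gamma-q/b=(b+1)^2/b$. Fischer's inequality therefore gives

$$\Phi(A)\le\frac{(a+1)^2}{a}\ln\det A_{11}+\frac{(b+1)^2}{b}\ln\det A_{22},$$

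with equality at the block diagonal matrix $A_0$. From time $0$ to time $n$, the two log-determinants on the right increase by $\ell_1$ and $\ell_2$. ∎

For an integer $N\ge1$, let $\mathcal D_N$ consist of all $e_je_j^\top$ and all $P_{ij}^\pm(a,b)$ with $i<j$ and $a,b\in\{N/1,N/2,\dots,N/N\}$. It has at most $M^2N^2$ elements, and we give it the uniform prior.

**Theorem 1 (Diagonally dominant weights):** For all inputs, outputs, $n$ and $\theta$, and simultaneously for all diagonally dominant $Q$, PAIRS with $\mathcal D_N$ satisfies

$$\hat L_n-L_n(\theta)\le c_1+\frac{Y^2}2\sum_j\Big(w_j+\frac{r_j}N\Big)\ell_j+Y^2\|Q\|_1\big(2+16\ln(MN)\big). \tag{11}$$

If such a $Q$ is known, the forecaster $f_t^Q$ has regret at most $c_1+\frac{Y^2}2\sum_jw_j\ell_j$.

*Proof:*

*Step 1: Splitting $Q$ into pairs.* If $r_j>0$, choose any $a_j\in[1,Q_{jj}/r_j]$. Otherwise put $a_j=1$. Then

$$Q=\sum_{i<j:\,Q_{ij}\ne0}|Q_{ij}|\,P_{ij}^{\operatorname{sign}Q_{ij}}(a_i,a_j)+\sum_j(Q_{jj}-r_ja_j)\,e_je_j^\top. \tag{12}$$

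All coefficients are nonnegative. No entries cancel, so the norms $\|\cdot\|_1$ of the terms add up to $\|Q\|_1$. Splittings into $2\times2$ blocks are standard [14]; the choice of $a_j$ below makes the constant sharp.

*Step 2: Adding the costs.* Bound $C_n$ on the pair terms by Lemma 4. On the other terms use $C_n(e_je_j^\top)\le\ell_j$, which follows from (8). The total coefficient of $\ell_j$ is

$$r_j\frac{(a_j+1)^2}{a_j}+Q_{jj}-r_ja_j=Q_{jj}+2r_j+\frac{r_j}{a_j}. \tag{13}$$

This equals $w_j$ if $r_j=0$ or $a_j=Q_{jj}/r_j$. Subadditivity gives $C_n(Q)\le\sum_jw_j\ell_j$, and Lemma 1 proves the claim for known $Q$.

*Step 3: Rounding to the dictionary.* For $r_j>0$, take instead $a_j=N/\lceil Nr_j/Q_{jj}\rceil$. This choice is admissible, and it puts all the matrices in (12) in $\mathcal D_N$. It also makes (13) at most $w_j+r_j/N$. Apply (7) to each term of (12) and use the linearity of $\mathcal R$. ∎

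*Remarks:* The choice $N=\lceil\ln n\rceil$ gives the upper bound in (4). Each round requires at most $M^2N^2$ regressions on one or two series, their projections, and one convex quadratic program in $M$ variables. No bound on the data is needed in advance, and the inputs may depend on past outputs.

The choice $N=1$ needs no horizon and is within a factor $9/8$ of the optimal constant. Indeed, (13) becomes $Q_{jj}+3r_j$, and $1+3u\le\frac98(1+u)^2$ for all $u$.

To cover all weight matrices, let $\mathcal D_\infty$ consist of the positive definite matrices $Z$ with integer entries. Give them the priors $\pi_Z=(3\max_{i,j}|Z_{ij}|)^{-M^2-2}$. At most $(3h)^{M^2}$ matrices have largest absolute entry $h$, so these priors sum to less than one.

**Theorem 2 (All weights):** For all inputs, outputs, $n$ and $\theta$, and simultaneously for all positive definite $Q$, PAIRS with $\mathcal D_\infty$ satisfies

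$$\hat L_n-L_n(\theta)\le c_1+\tfrac12V_n(Q)+Y^2\|Q\|_1\Big(3+8(M^2+2)\ln\big(9M\chi(1+\ell)\big)\Big), \tag{14}$$

where $\chi$ is the condition number of $Q$.

*Proof:*

*Step 1: Unbiased rounding.* Let $\epsilon=1/(2+2\ell)$. Both sides of (14) are homogeneous in $Q$, so we may assume $\lambda_{\min}(Q)=M/\epsilon$. Round each entry on or above the diagonal at random to an adjacent integer, preserving its mean, and extend symmetrically. The resulting matrix $Z$ satisfies

$$\mathbb EZ=Q,\qquad \mathbb E\|Z\|_1=\|Q\|_1,\qquad \|Z-Q\|_{\rm op}\le M.$$

Hence $(1-\epsilon)Q\preceq Z\preceq(1+\epsilon)Q$. In particular, $Z\in\mathcal D_\infty$ and $\max_{i,j}|Z_{ij}|\le3M\chi(1+\ell)$.

*Step 2: Stability of $V_n$.* The matrix $E=Z-(1-\epsilon)Q$ satisfies $0\preceq E\preceq2\epsilon Q$. By Lemma 3,

$$V_n(Z)\le(1-\epsilon)V_n(Q)+V_n(E)\le V_n(Q)+2\epsilon Y^2\|Q\|_1\ell\le V_n(Q)+Y^2\|Q\|_1.$$

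*Step 3: Averaging.* Linearity gives $\mathcal R(Q)=\mathbb E\,\mathcal R(Z)$. Apply (7) to $Z$ and insert the bounds of Steps 1 and 2. ∎

*Remarks:* For bounded data, the last term of (14) is $O(\ln\ln n)$. The rounding is unbiased, so its error enters only through $V_n$. A grid of relative width $1/\ln n$ is therefore enough. Given bounds on $\chi$ and $\ell$, the proof uses only finitely many matrices, though exponentially many in $M^2$.

If $\|y_t\|_Q\le1$ for all $t$, then (8) and AM–GM bound $c_1+\frac12V_n(Q)$ by the right side of [1, Thm. 4] for the prior $\mathcal N(0,(A_0^Q)^{-1})$. On such data, that bound holds for the ICWE itself up to $O(\ln\ln n)$, without knowledge of $\Gamma$.

### D. Matching Lower Bounds

The first lower bound holds on each input sequence separately. Its adversary perturbs the current least-squares forecast, an idea familiar from the minimax analyses in [6], [15].

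**Theorem 3 (Every weight and every input sequence):** Fix a positive definite $Q$ and inputs with $\|x_{j,t}\|\le1$. For every forecaster, even one that knows $Q$, $n$ and all the inputs, there are outputs in $[-1,1]^M$ and an expert with $\|\theta\|\le1$ such that

$$\hat L_n-L_n(\theta)\ge\tfrac12C_n(Q)-\tfrac32\omega d\ln\ln n-O(1). \tag{15}$$

Moreover, some such inputs have $C_n(Q)\ge\sum_jd_jw_j\ln n-O(1)$. The implied constants depend only on $Q$ and $d$.

*Proof:* We may assume that $n$ is large. Put

$$\delta=1/\ln n,\qquad \lambda=\delta^{-3},\qquad B_t=A_t^Q+(\lambda-1)A_0^Q,\qquad \tilde H_t=X_t^\top B_t^{-1}X_t.$$

Let $s_t$ maximize $\psi_t(Q,\cdot)$ on $[-1,1]^M$, and let $\tilde C=\sum_ts_t^\top Q\tilde H_tQs_t$. By (8), $\tilde C\le C_n(Q)=O(\ln n)$.

*Step 1: The adversary.* Start from $u_0=0\in\mathbb R^d$. With independent uniform signs $\varepsilon_t$, set

$$\xi_t=(1-\delta)\,\varepsilon_ts_t\,\mathbf 1\{\|u_{t-1}\|\le\delta/2\},\qquad y_t=X_t^\top u_{t-1}+\xi_t,\qquad u_t=u_{t-1}+B_t^{-1}X_tQ\xi_t.$$

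Each increment of $u_t$ has norm $O(1/\lambda)\le\delta/2$, and the process freezes once its norm exceeds $\delta/2$. Thus $\|u_t\|\le\delta$ and $\|y_t\|_\infty\le1$.

By completing the square inductively, $u_t$ minimizes $u^\top B_0u+\sum_{s\le t}\|y_s-X_s^\top u\|_Q^2$. In round $t$ the minimum increases by $\|\xi_t\|_Q^2-\xi_t^\top Q\tilde H_tQ\xi_t$. Since $\xi_t$ has conditional mean zero, every forecaster has $\mathbb E\|y_t-\hat y_t\|_Q^2\ge\mathbb E\|\xi_t\|_Q^2$. Consequently,

$$2\,\mathbb E[\hat L_n-L_n(u_n)]\ge(1-\delta)^2\,\Pr(\|u_n\|\le\delta/2)\,\tilde C. \tag{16}$$

*Step 2: Freezing is unlikely.* We have $Qs_ts_t^\top Q\preceq\omega Q$ and

$$B_t^{-1}(B_t-B_{t-1})B_t^{-1}\preceq B_{t-1}^{-1}-B_t^{-1}.$$

Orthogonality of martingale increments then gives $\mathbb E\|u_n\|^2\le\omega\operatorname{tr}B_0^{-1}=O(\delta^3)$. So $\Pr(\|u_n\|>\delta/2)=O(\delta)$, and the right side of (16) is at least $\tilde C-O(1)$.

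*Step 3: Comparing $\tilde C$ with $C_n(Q)$.* Since $H_t\succeq\tilde H_t$,

$$C_n(Q)-\tilde C\le\omega\sum_t\operatorname{tr}\big(Q(H_t-\tilde H_t)\big).$$

Let $D=\ln(\det A_n/\det A_0)=O(\ln n)$. By (8), $\sum_t\operatorname{tr}(QH_t)\le D$. The eigenvalues of $Q\tilde H_t$ are nonnegative and $O(1/\lambda)$, and $\det(I-Q\tilde H_t)=\det B_{t-1}/\det B_t$. Therefore

$$\sum_t\operatorname{tr}(Q\tilde H_t)\ge\big(1-O(1/\lambda)\big)\ln\frac{\det B_n}{\det B_0}\ge D-d\ln\lambda-O(1).$$

Thus $\tilde C\ge C_n(Q)-3\omega d\ln\ln n-O(1)$. Some choice of the signs satisfies (15) with $\theta=u_n$.

*Step 4: Hard inputs.* Give each of the $d$ input coordinates its own block of $\lfloor n/d\rfloor$ rounds. In that block the coordinate equals one and all other inputs vanish. In round $i$ of a block belonging to series $j$,

$$\max_{\|y\|_\infty\le1}\psi_t(Q,y)=\max_{\|y\|_\infty\le1}\frac{(Qy)_j^2}{Q_{jj}(1+i)}=\frac{w_j}{1+i}.$$

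Summing proves the last claim. ∎

*Remarks:* Theorems 1 and 3 prove (4). Theorems 2 and 3 show that, for every $Q$ and all inputs as above, the minimax regret is $\frac12C_n(Q)+O(\ln\ln n)$, and that one forecaster attains it in all cases.

The stacked forecaster behind (2) really does lose a factor of order $M$. Take the inputs of Step 4 and independent uniform signs as outputs. In round $i$ of a block its forecast has mean squared $Q$-norm $\operatorname{tr}Q\cdot(i-1)/(i+1)^2$. Its expected regret to $\theta=0$ is therefore $\frac12d\operatorname{tr}Q\,\ln n-O(1)$.

Finally, we show that the $\ln\ln n$ term in (14) is necessary, although Lemma 1 has no such term when $Q$ is known.

**Proposition 3 (van Trees inequality [16]):** Let $\rho$ have density $2\cos^2(\pi\rho)$ on $[-\frac12,\frac12]$. Suppose an observation takes finitely many values, with probabilities that are positive and Lipschitz in $\rho$, and has Fisher information at most $J$. Then every estimator satisfies $\mathbb E(\hat\rho-\rho)^2\ge1/(4\pi^2+J)$.

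**Theorem 4 (Cost of an unknown weight):** Let $M=2$, $d_1=d_2=1$, $x_{1,t}=1$ and $x_{2,t}=0$. There is $c>0$ with the following property. For all large $n$ and every forecaster, some $Q=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$ with $|\rho|\le\frac12$, some outputs in $[-1,1]^2$ and some $\theta$ satisfy

$$\hat L_n-L_n(\theta)\ge c_1+\tfrac12V_n(Q)+c\ln\ln n.$$

*Proof:* Here $f_t^Q=(\phi_t,0)$, where $\phi_t=\sum_{s<t}(y_{1,s}+\rho y_{2,s})/(t+1)$. Computing the increments of (6) exactly gives

$$m_n+V_n(Q)=\sum_t\|y_t-f_t^Q\|_Q^2+\sum_t\phi_t^2/t. \tag{17}$$

Take $\theta$ to be the minimizer defining $m_n$, so that $m_n=2L_n(\theta)+2c_1$.

*Step 1: Random data.* Draw $\rho$ as in Proposition 3, and set $y_t=0$ for $t\le\lceil\sqrt n\rceil$. Afterwards let $y_{2,t}$ be independent uniform signs. Let $y_{1,t}$ be a conditionally independent sign with mean $\bar\phi_t$, the clipping of $\phi_t$ to $[-\frac12,\frac12]$.

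Until $|\phi_t|$ first exceeds $n^{-1/8}$, the recursion

$$\phi_{t+1}=\phi_t+\frac{y_{1,t}+\rho y_{2,t}-\phi_t}{t+2}$$

defines a martingale. Its increments vanish for $t\le\lceil\sqrt n\rceil$ and are at most $2/(t+2)$ in absolute value afterwards. By Azuma's inequality, the threshold is crossed with probability at most $2e^{-n^{1/4}/8}$. Since $|\phi_t|\le\frac32$ always, both $\mathbb E\sum_t\phi_t^2/t$ and $\mathbb E\sum_t(\phi_t-\bar\phi_t)^2$ are $o(1)$.

The conditional mean of $y_t$ is $(\bar\phi_t,0)$, and $Q\succeq\frac12I$. So (17) yields

$$\mathbb E[2\hat L_n-m_n-V_n(Q)]\ge\tfrac12\sum_t\mathbb E(\hat y_{1,t}-\bar\phi_t)^2-o(1)\ge\tfrac14\sum_t\mathbb E(\hat y_{1,t}-\phi_t)^2-o(1).$$

*Step 2: The forecaster must estimate $\rho$.* Condition on the entire second series, which is independent of $\rho$. Put $v_t=\sum_{s<t}y_{2,s}/(t+1)$ and $U_t=\sum_{s\le t}v_s^2$. Then $\phi_t$ is an observed quantity plus $\rho v_t$. The first $t-1$ outputs carry Fisher information at most $\frac43U_{t-1}$ about $\rho$. By Proposition 3,

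$$\sum_t\mathbb E(\hat y_{1,t}-\phi_t)^2\ge\mathbb E\sum_t\frac{v_t^2}{4\pi^2+\frac43U_{t-1}}\ge\frac34\,\mathbb E\ln\Big(1+\frac{U_n}{3\pi^2}\Big).$$

We have $\mathbb EU_n=\frac12\ln n-O(1)$. Also $\mathbb Ev_t^4\le3(\mathbb Ev_t^2)^2$, so Cauchy–Schwarz gives $\mathbb EU_n^2\le3(\mathbb EU_n)^2$. By the Paley–Zygmund inequality, $U_n\ge\frac12\mathbb EU_n$ with probability at least $1/12$. The last display is therefore $\Omega(\ln\ln n)$, and some realization proves the theorem. ∎

## III. Evaluation of the Constants

The evaluation is analytic. We consider simple correlation models for the two applications proposed in [1].

### A. Use Case: Series with a Common Factor

Neighboring buildings that share a disturbance suggest $\Gamma_{ij}=\rho\in[0,1)$ for $i\ne j$. Then $Q$ is diagonally dominant, and

$$w_j=\frac{(1+(2M-3)\rho)^2}{(1-\rho)(1+(M-1)\rho)(1+(M-2)\rho)}\le\frac4{1-\rho}.$$

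The optimal regret per parameter thus stays bounded as series are added. In contrast, $\omega=M/(1-\rho)$ for even $M$.

### B. Use Case: Steps of a Forecast Horizon

When the $M$ outputs are the consecutive steps of one forecast period, a natural choice is $\Gamma_{ij}=\rho^{|i-j|}$ with $\rho\in[0,1)$. Then $Q$ is tridiagonal and diagonally dominant. The two end series have $w_j=(1+\rho)/(1-\rho)$. For the others,

$$w_j=\frac{(1+\rho)^4}{1-\rho^4},\qquad\text{whereas}\qquad\omega=\frac{(M-2)(1+\rho)+2}{1-\rho}.$$

TABLE I. Coefficient of $\frac d2\ln n$ in the regret, for $\rho=\frac12$ and equal $d_j$.

| Correlation | $M$ | Earlier bound (2) | Minimax value (4) |
|---|---|---|---|
| Common factor | 10 | 20 | **6.56** |
| Common factor | 100 | 200 | **7.84** |
| Forecast horizon | 24 | 70 | **5.20** |
| Forecast horizon | 96 | 286 | **5.35** |

## IV. Conclusion

For bounded data and any weight matrix $Q$, the minimax ICWE regret is $\frac12C_n(Q)+O(\ln\ln n)$, and it can be attained without knowing $Q$. For diagonally dominant $Q$, the worst case over inputs has the closed form (4), and the forecaster runs in polynomial time.

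Formula (4) does not extend to all weights. Let $d_j=1$, and let $Q$ be the Gram matrix of $(1,\epsilon,0)$, $(1,-\epsilon,0)$ and $(0,3,1)$. Give the first two series the input one for $n/2$ rounds, and then do so for the third series alone. Evaluating $\psi_t$ at $y=(1,1,1)$ in the first phase gives $C_n(Q)\ge(13+w_3)\ln n-O(1)$. However, $w_1+w_2\to8$ as $\epsilon\to0$.

We leave open a closed form for general $Q$, and an implementation of Theorem 2 in time polynomial in $M$. Theorem 4 concerns the data-dependent bound (14). It does not decide whether an unknown $Q$ adds an unbounded amount to the worst-case regret.
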